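# A Zero–One Law for the Greedy Algorithm for the Geometric TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the TSP in a fixed geodesic doubling metric space, for example a finite-dimensional normed space, and prove that the greedy algorithm behaves in one of two extreme ways. Either on every $n$-point instance only an $O(1/n)$ fraction of the tours are shorter than the greedy tour, or for every large $n$ there is an instance on which, for some way of breaking ties, all but at most a $0.7^n$ fraction are shorter. In each fixed dimension at least two, the $\ell_p$ norms with $1<p<\infty$ are of the first kind, with exact order $1/n$, while $\ell_1$ and $\ell_\infty$ are of the second kind. We characterize the geodesic doubling spaces in which the greedy tour is never longer than average for large $n$. We also construct a norm on the plane in which the greedy algorithm produces the unique worst tour on some instance of every size $n\ge4$.

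**Keywords:** Symmetric TSP, greedy algorithm, domination analysis, normed spaces

## 1 Introduction

An instance of the Traveling Salesman Problem (TSP) in a metric space $(M,d)$ is a set $V$ of $n\ge4$ points of $M$. A *tour* is a Hamilton cycle on $V$, and we seek a tour $T$ of minimum length $w(T)$. The *greedy algorithm* maintains a forest on $V$, initially without edges. A pair of vertices is *admissible* if they have degree at most one and lie in different components. The algorithm repeatedly adds a shortest admissible pair, and finally closes the resulting Hamilton path. Any tour obtainable in this way is a *greedy tour*.

Domination analysis, introduced by Glover and Punnen [6], evaluates a heuristic by the proportion of solutions that are no better than its output. The papers [9, 7, 1, 8] showed that the greedy algorithm fails this test completely on general weights. In particular, Gutin and Yeo [8] gave a direct proof that the Symmetric TSP is an *anti-matroid*: for suitable weights, the greedy tour is the unique worst tour. On the other hand, Gutin, Yeo and Zverovich [9] pointed out that the algorithm performs acceptably in experiments on Euclidean instances. This raises the question of which geometries protect it. The approximation ratio does not distinguish the standard ones, since it is $\Theta(\log n)$ for general metrics, for the Euclidean plane and for the rectilinear plane [5, 3].

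We prove, in Theorem 2.5, that domination analysis divides all geodesic doubling spaces (defined below) into two classes. The domination ratio of the greedy algorithm is either $1-O(1/n)$, or at most $0.7^n$ for all large $n$. In Theorem 2.6 we show that, in such a space, greedy tours on large instances are never longer than average exactly when a geometric constant $\beta(M)$ is less than one. Informally, geodesics must not branch at an angle of $60^\circ$ or more.

By Theorem 2.7, the ratio is $1-\Theta(1/n)$ in the Euclidean plane, but exponentially small in the rectilinear plane. Theorem 2.9 strengthens the anti-matroid theorem of [8] by realizing the unique worst tour, for all $n\ge4$, in a single normed plane. Theorem 2.10 treats the norms whose unit ball is a regular polygon: the ratio tends to 0 for at most ten sides, and to 1 for twelve or more.

For comparison, specially designed polynomial algorithms are known to have domination ratio $1/2-o(1)$ for arbitrary weights and $1-o(1)$ for weights in $\{0,1\}$; see [10] and its references. Heuristics that are never worse than average are discussed in [11]. Our proofs use three known ideas. These are the savings of Clarke and Wright [4], the comparison of a longest tour with a doubled star (see [2]), and the separation property in Lemma 2.1(a), which goes back to the analysis of the nearest neighbor rule in [12].

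Throughout, $M$ has more than one point and satisfies the following conditions.

(M1) $M$ is *geodesic*: any two points $x,y$ are joined by a curve of length $d(x,y)$.

(M2) $M$ is *doubling*: every ball can be covered by a bounded number of balls of half its radius.

Examples are finite-dimensional normed spaces, compact connected Riemannian manifolds, and finite connected networks whose edges are regarded as segments. By (M2), a ball of radius $8t$ contains only $O(1)$ points at mutual distances at least $t$. Implicit constants, and the meaning of "large $n$", depend only on $M$.

The *domination ratio* $\mathrm{dr}_M(n)$ is the minimum, over all $n$-point instances in $M$ and all their greedy tours $G$, of the proportion of tours $T$ with $w(T)\ge w(G)$.

Given a *base point* $o\in M$, we call $|x|=d(o,x)$ the *norm* of $x$, and
$$s(x,y)=|x|+|y|-d(x,y)$$
the *saving* of the pair $xy$. By the triangle inequality, $0\le s(x,y)\le2\min\{|x|,|y|\}$. For the same reason, $s(x,y)$ does not increase when $x$ or $y$ is *moved inwards*, that is, along a geodesic towards $o$. If $s(T)$ denotes the total saving of the edges of a tour $T$, then
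$$w(T)=2\sum_{x\in V}|x|-s(T).\tag{1}$$
Thus shorter tours are those that save more.

We list the vertices as $x_1,\dots,x_n$ in order of non-increasing norm, and put $r_j=|x_j|$ and $R_j=r_j+\dots+r_n$. The largest saving of an edge of the greedy tour $G$ is denoted by $\sigma$. For $k\ge3$, consider the following property of $M$.

$(S_k)$ There is a constant $C$ such that $r_k\le C\sigma$ for every instance with at least $k$ points, every greedy tour and every base point.

We say that $M$ *has tripods* if for every $\varepsilon>0$ there are a base point and three points $x,y,z$ whose pairwise savings are all less than $\varepsilon\min\{|x|,|y|,|z|\}$. An *exact tripod* consists of three points of positive norm with all pairwise savings zero. If $M$ has no tripods, then there is $\tau>0$ such that, for every base point and all $x,y,z$,
$$\max\{s(x,y),s(x,z),s(y,z)\}\ge\tau\min\{|x|,|y|,|z|\}.\tag{2}$$

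Finally, the *branching constant* $\beta(M)$ is the supremum of the numbers $b$ with the following property. For every $\eta>0$ there are a base point and points $x,y,z$ of a common norm $r>0$ such that
$$s(x,y)\le\eta r,\qquad s(x,z)\le\eta r,\qquad d(y,z)\ge br.$$
Moving points inwards shows that $\beta(M)=2$ if $M$ has tripods. For a finite-dimensional normed space, compactness gives
$$\beta(M)=\max\{\|y-z\|:\ \|x\|=\|y\|=\|z\|=1,\ \|x-y\|=\|x-z\|=2\}.\tag{3}$$

## 2 Results

An admissible pair was also admissible at all earlier steps, so the algorithm adds edges in order of non-decreasing length. Orient a greedy tour $G$ and write $x^+$ for the successor of $x$. Call $x$ *exceptional* if $d(x,x^+)>|x|/4$.

**Lemma 2.1** *For every base point the following hold.*

*(a) $d(x,y)\ge\min\{d(x,x^+),d(y,y^+)\}$ for all distinct $x,y\in V$.*

*(b) For each $t>0$, only $O(1)$ exceptional vertices satisfy $t<|x|\le2t$.*

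*(c) $s(G)\ge\sigma+\frac32R_j-O(r_j)$ for every $j$.*

**Proof:** The vertices $x$ and $y$ have degree at most one in $G-\{xx^+,yy^+\}$ and lie in different components of it. Hence $xy$ was admissible when the first of these two edges was added. This proves (a).

By (a), the vertices in (b) are at mutual distances at least $t/4$, so (b) follows from (M2).

If $x$ is not exceptional, then $s(x,x^+)\ge2|x|-2d(x,x^+)\ge\frac32|x|$. By (b), the norms of the exceptional vertices among $x_j,\dots,x_n$ sum to $O(r_j)$. Therefore the edges $x_ix_i^+$ with $i\ge j$ save at least $\frac32R_j-O(r_j)$ in total. If an edge of saving $\sigma$ is not among them, we add its saving. Otherwise $\sigma\le2r_j$, and $\sigma$ is absorbed in the error term. □

Call a vertex of the current forest *free* if its degree is at most one. Call a component a *fragment* if it has at least one edge. Suppose that the algorithm adds $uv$ at a moment when $uz$ is admissible. Then $d(u,v)\le d(u,z)$ and $s(u,v)\le\sigma$, so
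$$|v|+s(u,z)\le|z|+\sigma.\tag{4}$$
The next lemma shows that, without tripods, a run which saves little must grow a single path outwards from the base point.

**Lemma 2.2** *Let $F$ be a forest arising during the construction of $G$.*

*(a) If $v$ is not isolated, $z$ is free, and $v,z$ are not the two ends of one fragment, then $|v|\le|z|+\sigma$.*

*(b) If $M$ has no tripods and $F$ has at least two fragments, then every non-isolated vertex has norm at most $C_0\sigma$, where $C_0=2/\tau+3$.*

**Proof:** (a) We may assume that $v\ne z$. Then $v$ has a neighbor $u$ such that $u$ and $z$ lie in different components of $F-uv$. Indeed, any neighbor will do if $z$ is outside the fragment of $v$. Otherwise $v$ is an internal vertex, and we take its neighbor on the side away from $z$. The pair $uz$ was admissible when $uv$ was added, so (4) applies.

(b) A step that merges two fragments does not change the set of non-isolated vertices. We may therefore assume that the last step added an edge $va$ with $v$ isolated. Let $c$ be an end of a fragment of $F$ not containing $v$.

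Before this step, $v,a,c$ were free and lay in three different components. By (a),
$$|c|\le\min\{|v|,|a|\}+\sigma.$$
Hence (4) gives $s(a,c)\le2\sigma$ and $s(v,c)\le2\sigma$. Also $s(v,a)\le\sigma$, so (2) yields $|c|\le(2/\tau+1)\sigma$.

Now apply (a) in $F$. Every vertex in the fragment of $v$ has norm at most $|c|+\sigma$. Every vertex in another fragment has norm at most $|v|+\sigma\le|c|+2\sigma$. □

**Proposition 2.3** *If $M$ satisfies $(S_k)$ for some $k$, then $\mathrm{dr}_M(n)\ge1-O(1/n)$. If $M$ satisfies $(S_3)$, then for large $n$ every greedy tour is shorter than the average tour.*

**Proof:** Let $n$ be large. Choose $o\in V$ and $U\subseteq V$ with $|U|=n-k+1$ so as to minimize $\sum_{x\in U}d(o,x)$. With $o$ as the base point, we may assume that $U=\{x_k,\dots,x_n\}$. Put $R=R_k>0$. Every $y\in V$ satisfies $\sum_{x\in U}d(x,y)\ge R$, and hence
$$\sum_{x\in U}s(x,y)\le n|y|.\tag{5}$$

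Obtain $s'$ from $s$ by replacing the savings of all pairs within $\{x_1,\dots,x_{k-1}\}$ by zero. Let $T$ be a uniformly random tour and let $m=\lfloor\sqrt n\rfloor$. By (5), the sum of $s'(x_i,x_j)$ over $m\le i<j$ is at most $nR_m/2$. The sum over the pairs $i<j$ with $i<m$ is at most $2mR$. Each pair is an edge of $T$ with probability $2/(n-1)$, so
$$\mathbb E\,s'(T)\le\frac{nR_m+4mR}{n-1}=R_m+o(R).$$

Put $\alpha=s(G)-\mathbb E\,s'(T)$. We apply Lemma 2.1(c) twice. Taking $j=m$ and using $r_m\le R/(m-k+1)=o(R)$, we obtain
$$\alpha\ge\sigma-o(R).$$
Taking $j=k$ and using $(S_k)$, we obtain, for some constant $C_1>0$,
$$\alpha\ge R/2-C_1\sigma-o(R).$$
Adding $C_1+1$ times the first inequality to the second gives
$$\alpha=\Omega(\sigma+R).\tag{6}$$

For $j\ge k$ we have $(j-1)r_j\le k(j-k+1)r_j\le kR$. Thus, summing over all pairs $e$,
$$\sum_e s'(e)^2\le4\sum_{j\ge k}(j-1)r_j^2\le4kR^2.$$
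Two distinct pairs are both edges of $T$ with probability at most $4/((n-1)(n-2))$. Since $s'\ge0$, it follows that
$$\operatorname{Var}s'(T)\le\frac2{n-1}\sum_e s'(e)^2+\frac{(\mathbb E\,s'(T))^2}{n-2}=O(R^2/n).$$
By (6) and Chebyshev's inequality, $s'(T)>s(G)$ with probability $O(1/n)$. Moreover, $s(T)\ne s'(T)$ with probability at most $k^2/(n-1)$. The first assertion now follows from (1).

Let $k=3$. We claim that $s(x_1,x_2)\le\sigma+6r_3$. This is clear if $r_2\le3r_3$ or if $x_1x_2$ is an edge of $G$. In the remaining case the predecessors of $x_1$ and $x_2$ have norms at most $r_3$. They are then at distance at most $2r_3$, while their outgoing edges have length at least $r_2-r_3>2r_3$. This contradicts Lemma 2.1(a). Consequently,
$$\mathbb E\,s(T)\le\mathbb E\,s'(T)+O((\sigma+R)/n),$$
which is less than $s(G)$ by (6). □

**Proposition 2.4** *Suppose that $M$ has tripods. Then $\mathrm{dr}_M(n)\le0.7^n$ for large $n$, and for every $n\ge4$ there is an instance whose only greedy tour is longer than average. If $M$ has an exact tripod, this tour can be made a longest tour.*

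**Proof:** Take three points as in the definition, with $\varepsilon=4^{-n}/n$. Choose the unit of length so that their smallest norm is $4^n$, and join them to $o$ by geodesics $P_0,P_1,P_2$. For $1\le j\le n$, let $y_j$ be the point of norm $4^j$ on $P_{j\bmod3}$.

Let $i<j$. If $i\equiv j\pmod3$, then $s(y_i,y_j)=2\cdot4^i$. Otherwise $s(y_i,y_j)\le1/n$. In both cases
$$\tfrac34\cdot4^j\le d(y_i,y_j)\le\tfrac54\cdot4^j,$$
so the algorithm considers pairs in order of their larger index.

It first adds $y_1y_2$. Suppose that it has built a path on $y_1,\dots,y_{j-1}$ with ends $y_{j-2}$ and $y_{j-1}$. The nearer end to $y_j$ is $y_{j-2}$, so the next edge is $y_{j-2}y_j$. The closing edge is $y_{n-1}y_n$. No edge of $G$ joins two indices congruent modulo 3, and hence $s(G)\le1$. For an exact tripod $s(G)=0$, and $G$ is a longest tour by (1).

The pair $y_{n-3}y_n$ alone contributes $4^{n-2}/(n-1)>1$ to the average saving. Thus $G$ is longer than average.

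Every tour with an edge between congruent indices is shorter than $G$. Reading a random ordering of the indices modulo 3 gives a uniformly random word in three letters with prescribed, balanced letter counts. There are at least $3^n/(n+1)^2$ such words, and at most $3\cdot2^{n-1}$ of them have no two equal consecutive letters. Therefore $\mathrm{dr}_M(n)=O(n^2(2/3)^n)$. □

**Theorem 2.5** *For every geodesic doubling space $M$, exactly one of the following holds:*

*(i) $\mathrm{dr}_M(n)\ge1-O(1/n)$;*

*(ii) $\mathrm{dr}_M(n)\le0.7^n$ for all large $n$.*

*Alternative (i) holds if and only if $M$ satisfies $(S_k)$ for some $k$.*

**Proof:** By Propositions 2.3 and 2.4, it suffices to prove (ii) when $M$ has no tripods and every $(S_k)$ fails. Fix a large $n$. As $(S_n)$ fails, there are an instance $V$ with at least $n$ points, a greedy tour $G$ and a base point such that
$$r_n>\max\{C_0,10\}\,\sigma.$$
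The instance may be much larger than $n$, so we first reduce it to exactly $n$ points.

Consider the moment when the forest has $n-4$ components. Fewer than $n$ vertices are isolated, so some non-isolated vertex has norm at least $r_n$. By Lemma 2.2(b), there is exactly one fragment. Let $a,b$ be its ends, let $W$ be the set of the $n-5$ isolated vertices, and let $t$ be the length of the next edge. All distances within $W\cup\{a,b\}$, except possibly $d(a,b)$, are at least $t$.

For an edge $uv$ of the fragment we have $|v|\le d(u,v)+s(u,v)\le t+\sigma$. Hence $10\sigma<r_n\le t+\sigma$, and so $\sigma<t/9$.

By Lemma 2.2(a), all vertices of $W$ have norm at least $\max\{|a|,|b|\}-\sigma$. The next edge has one end in $W$ and the other in $W\cup\{a,b\}$. Thus $t\ge|a|+|b|-3\sigma$, which gives
$$d(a,b)\le|a|+|b|<4t/3.$$

Divide a geodesic from $a$ to $b$ into four equal pieces. Let $V'$ consist of $W$, $a$, $b$ and the three division points. Each piece is shorter than $t/3$. Each of the five points on the geodesic is at distance less than $2t/3$ from $a$ or $b$, and hence at distance more than $t/3$ from $W$.

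It follows that $|V'|=n$ and that the greedy algorithm on $V'$ begins by adding the four pieces. The admissible pairs are then the same as in the original run, so it may continue with the same edges. The five points on the geodesic have norms less than $3t$. The resulting greedy tour $G'$ therefore satisfies
$$s(G')\le n\sigma+24t=O(nt).\tag{7}$$

Call a point of $V'$ *far* if its norm exceeds $n^2t$. By (M2), only $O(1)$ points of $W$ have norm at most $t$. Every $v\in W$ with $|v|>t$ is exceptional for $G$, since $d(v,v^+)\ge|v|-\sigma>|v|/4$. By Lemma 2.1(b), all but $O(\log n)$ points of $V'$ are far.

By (2), among any three far points there is a pair with saving at least $\tau n^2t$. By (7), every tour containing such a pair as an edge is shorter than $G'$.

Generate a random tour from a uniformly random ordering of $V'$, and split the first $3\lfloor n/3\rfloor$ positions into consecutive triples. Condition on the set of points in each triple. At least $n/3-O(\log n)$ triples consist of far points. In each of them, independently, a specified pair is consecutive with probability $2/3$. Hence
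$$\mathrm{dr}_M(n)\le3^{-n/3+O(\log n)}.$$
Since $3^{-1/3}<0.7$, this proves (ii). □

**Theorem 2.6** *For a geodesic doubling space $M$, the following are equivalent:*

*(a) $\beta(M)<1$;*

*(b) $M$ satisfies $(S_3)$;*

*(c) for all large $n$, no greedy tour on $n$ points of $M$ is longer than the average tour.*

*Each of these conditions implies $\mathrm{dr}_M(n)\ge1-O(1/n)$.*

**Proof:** Proposition 2.3 shows that (b) implies both (c) and the last assertion. To deduce (b) from (a), we examine the last three steps of the algorithm.

**Claim A:** *Suppose that $M$ has no tripods and $r_3>C_0\sigma$. Then there are points $\bar x,\bar y,\bar z$ of a common norm $r\ge r_3-2\sigma>0$ such that*
$$s(\bar x,\bar y)\le\sigma,\qquad s(\bar x,\bar z)\le\sigma,\qquad d(\bar y,\bar z)\ge r+r_4-3\sigma.$$

**Proof of Claim A:** Let $F_3$ and $F_2$ be the forests with three and with two components. Each has at most two isolated vertices, and so has a non-isolated vertex of norm at least $r_3$. By Lemma 2.2(b), each has exactly one fragment.

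We may therefore name the vertices so that $F_3$ consists of isolated vertices $x,y$ and a fragment with ends $y',z$, and $F_2=F_3+yy'$. The last two edges of $G$ are $xy$ and $xz$.

Lemma 2.2(a), applied to $F_3$, gives $|z|\le\min\{|x|,|y|\}+\sigma$. It also shows that all vertices other than $x,y,z$ have norm at most $|y'|+\sigma$, so $r_4\le|y'|+\sigma$. Applied to $F_2$, it shows that all vertices other than $x,y$ have norm at most $|z|+\sigma$, so $r_3\le|z|+\sigma$.

Put $r=\min\{|x|,|y|,|z|\}$. Then $r\ge|z|-\sigma\ge r_3-2\sigma$. The pair $yz$ was admissible when $yy'$ was added, so (4) gives
$$s(y,z)\le|z|-|y'|+\sigma\le r-r_4+3\sigma.$$
Move $x,y,z$ inwards to points $\bar x,\bar y,\bar z$ of norm $r$. No saving increases, and $d(\bar y,\bar z)=2r-s(\bar y,\bar z)$. This proves Claim A.

Assume (a). Then $M$ has no tripods. Moreover, there is $\delta>0$ such that, for points of any common norm $r$, the inequalities $s(\bar x,\bar y),s(\bar x,\bar z)\le\delta r$ imply $d(\bar y,\bar z)\le(1-\delta)r$. In the situation of Claim A this forces $\sigma\ge\delta r/3$. Thus always $r_3\le\max\{C_0,\,3/\delta+2\}\sigma$, which is (b).

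It remains to show that (c) fails when $\beta(M)\ge1$. By Proposition 2.4, we may assume that $M$ has no tripods. Fix $n\ge5$ and a sufficiently small $\eta>0$. In suitable units there are a base point and points $x,y,z$ of norm 1 with
$$s(x,y)\le\eta,\qquad s(x,z)\le\eta,\qquad d(y,z)\ge1-\eta.$$
By (2), $s(y,z)\ge\tau$.

Move $y$ and $z$ inwards to points $y'$ and $z'$ of norms $3\eta$ and $2\eta$, respectively. The instance consists of $x,y,z$ and $n-3$ equally spaced points on a geodesic from $y'$ to $z'$, including its ends. These $n-3$ points have norms at most $8\eta$.

The algorithm first builds the path from $y'$ to $z'$. Both of its ends are at distance more than 1 from $x$. The algorithm may next add $y'y$, of length $1-3\eta$, and then $z'z$, of length $1-2\eta$. It finishes with $xy$ and $xz$.

This tour saves at most $2\eta+16n\eta$, whereas the average saving is at least $2\tau/(n-1)$. For small $\eta$, the greedy tour is longer than average. □

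For example, a compact connected Riemannian manifold without boundary has $\beta=0$. Take configurations as in the definition of $\beta$, with $\eta\to0$, and pass to a subsequence. If $r$ has a positive limit, we obtain two shortest geodesics, from $x$ through $o$ to $y$ and to $z$, with a common initial segment. Hence $y=z$ in the limit. If $r\to0$, rescaled normal coordinates give the same conclusion in Euclidean space. In contrast, a network with a vertex of degree at least three contains an exact tripod.

We now turn to normed spaces, with the origin as the base point. Unit vectors $u,u'$ satisfy $\|u-u'\|=2$ exactly when the segment $[u,-u']$ lies in the unit sphere. For $r,r'>0$, this is also equivalent to $s(ru,r'u')=0$. A norm is *strictly convex* if its unit sphere contains no segment of positive length.

**Theorem 2.7** *Let $M$ be a normed space of finite dimension at least two.*

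*(a) If the norm is strictly convex, in particular if it is an $\ell_p$ norm with $1<p<\infty$, then $\mathrm{dr}_M(n)=1-\Theta(1/n)$, and for large $n$ every greedy tour is shorter than average.*

*(b) If the norm is $\ell_1$ or $\ell_\infty$, then $\mathrm{dr}_M(n)\le0.7^n$ for large $n$, and for every $n\ge4$ there is an instance whose only greedy tour is a longest tour.*

**Proof:** The points $(1,0),(-1,0),(0,1)$ form an exact tripod for $\ell_1$, and $(1,1),(1,-1),(-1,1)$ form one for $\ell_\infty$. So (b) follows from Proposition 2.4.

In (a), formula (3) gives $\beta(M)=0$. By Theorem 2.6 and Proposition 2.3, it remains to show that $\mathrm{dr}_M(n)\le1-2/(n-1)$.

Fix a unit vector $b$, and follow the unit circle of a two-dimensional subspace from $b$ to $-b$. Let $a_0$ be the last point with $\|a_0-b\|=1$. Since $b$ is the midpoint of $b-a_0$ and $b+a_0$, strict convexity gives $\|a_0+b\|>1$. Going slightly beyond $a_0$ and shrinking slightly, we find $a$ with
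$$0<\|a\|<1<\|a-b\|<\|a+b\|.$$
For small $\eta>0$, the point $c=-(1+\eta)b$ satisfies $\|a-c\|>1$, $s(b,c)=0$ and $s(a,c)<s(a,b)$.

Take $a,b,c$ and $n-3$ points within distance $\varepsilon$ of the origin, where $\varepsilon$ is sufficiently small. The algorithm builds a path on the latter points, attaches $a$ at one end and $b$ at the other, and finishes with $ac$ and $bc$. Thus
$$s(G)\le s(a,c)+2n\varepsilon<s(a,b).$$
Every tour containing $ab$ is shorter than $G$, and these tours form a $2/(n-1)$ fraction of all tours. □

The remaining examples come from the following construction, which does not need tripods.

**Lemma 2.8** *Let $n\ge4$, and let $u_1,\dots,u_{n-1}$ be unit vectors in a normed space such that*

*(Z1) $\|u_1-u_2\|=2$, and $\|u_j-u_{j+2}\|=2$ for $1\le j\le n-3$;*

*(Z2) $\|u_2-u_3\|>1$, and $\|u_j-tu_{j+1}\|>1$ for all $t>0$ and $3\le j\le n-2$.*

*Then there are $r_1>\dots>r_{n-1}>0$ such that the instance formed by $x_j=r_ju_j$ for $j<n$ and $x_n=0$ has a single greedy tour $G$, and $s(G)=0$. If the pairs in (Z1) are the only pairs of the $u_j$ at distance 2, then $G$ is the unique longest tour.*

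**Proof:** We choose the radii successively, so that for $2\le j\le n-2$
$$\text{all distances among }x_1,\dots,x_{j+1}\text{ exceed }r_j.\tag{8}$$
Take $r_1=4$, $r_2=1$, and $r_3<1$ so close to 1 that $\|x_2-x_3\|>1$. Then (8) holds for $j=2$.

Given (8) for $j$, choose $r_{j+2}$ so small that the distances in (8) exceed $r_j+r_{j+2}$ and
$$2r_{j+2}<\min\{r_{j-1}-r_j,\ r_j-r_{j+1},\ r_{j+1}\}.$$
Here we take $r_{j+2}>0$ if $j+2<n$, and $r_n=0$. If $j+2<n$, then (8) holds for $j+1$. Indeed, $\|x_{j+1}-x_{j+2}\|>r_{j+1}$ by (Z2), and $\|x_i-x_{j+2}\|\ge r_j-r_{j+2}>r_{j+1}$ for $i\le j$.

The unique shortest pair is $x_{n-1}x_n$. Suppose that $2\le j\le n-2$ and that the algorithm has built a path on $x_{j+1},\dots,x_n$ with ends $x_{j+1},x_{j+2}$. The admissible pairs are those within $\{x_1,\dots,x_{j+1}\}$ and the pairs $x_ix_{j+2}$ with $i\le j$. By our choices, all except $x_jx_{j+2}$ are longer than $r_j+r_{j+2}$. So $x_jx_{j+2}$ is added next. Finally $x_1$ is joined to both ends, and
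$$G=\{x_1x_2,\ x_{n-1}x_n\}\cup\{x_jx_{j+2}:\ 1\le j\le n-2\}.$$
By (Z1), $s(G)=0$, so $G$ is a longest tour.

Every longest tour has saving zero. Deleting the origin from it therefore leaves a Hamilton path all of whose edges $x_ix_j$ satisfy $\|u_i-u_j\|=2$. The pairs in (Z1) themselves form a path. If there are no other pairs at distance 2, the tour must be $G$. □

**Theorem 2.9** *There is a norm on $\mathbb R^2$ such that, for every $n\ge4$, the greedy algorithm produces the unique worst tour on some set of $n$ points, however ties are broken.*

**Proof:** For $k\ge1$ put $a_k=2-\frac1{k+1}$ and $b_k=\frac12-\frac1{k+5}$. Both sequences increase, with $a_k\in[\frac32,2)$ and $b_k\in[\frac13,\frac12)$. On the unit circle of the $\ell_4$ norm, take $p=(1,0)$, the points $y_k$ in the directions $(1,a_k)$, and the points $z_k$ in the directions $(1,-b_k)$.

Let $\|\cdot\|$ be the norm whose unit ball is the closed convex hull of all the points $\pm p,\pm y_k,\pm z_k$. These points are unit vectors, and $\|\cdot\|\ge\|\cdot\|_4$.

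The $\ell_4$ circle is strictly convex. Hence a segment between two of the chosen points lies on the new unit circle exactly when one of the two arcs between them contains no other chosen point. These segments are
$$[p,y_1],\qquad[p,z_1],\qquad[y_k,y_{k+1}],\qquad[z_k,z_{k+1}]$$
and their negatives. Put
$$u_1=-p,\qquad u_{2k}=(-1)^{k+1}y_k,\qquad u_{2k+1}=(-1)^{k+1}z_k.$$
No two of these vectors are equal or opposite. The list of segments shows that the pairs at distance 2 are exactly those in (Z1).

For a point $v=(v_1,v_2)$ of the $\ell_4$ circle, let $f_v(\xi_1,\xi_2)=v_1^3\xi_1+v_2^3\xi_2$. Then $f_v(v)=1$, and $f_v\le\|\cdot\|_4\le\|\cdot\|$ by Hölder's inequality. The number $f_{y_k}(z_k)$ has the sign of $1-a_k^3b_k\le-\frac18$. The number $f_{z_k}(y_{k+1})$ has the sign of $1-b_k^3a_{k+1}>\frac34$. Therefore, for all $t>0$,
$$\|y_k-tz_k\|>1\qquad\text{and}\qquad\|z_k+ty_{k+1}\|>1.$$
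This gives (Z2), and Lemma 2.8 applies for every $n\ge4$. □

Our last result shows, in particular, that $\beta(M)<1$ is not necessary for alternative (i) of Theorem 2.5.

**Theorem 2.10** *Let $M$ be the plane whose unit ball is a regular $q$-gon, where $q\ge4$ is even. If $q\le10$, then $\mathrm{dr}_M(n)\le0.7^n$ for large $n$. If $q\ge12$, then $\mathrm{dr}_M(n)\ge1-O(1/n)$. Greedy tours are never longer than average for large $n$ if and only if $q\ge14$.*

**Proof:** Let $\varphi=360^\circ/q$, and let the vertices of the polygon be $v(\theta)=(\cos\theta,\sin\theta)$, where $\theta$ is a multiple of $\varphi$. The norm lies between the Euclidean norm and $1/\cos(\varphi/2)$ times it.

In (3), the points $y$ and $z$ lie on sides of the polygon containing $-x$. Hence $\beta(M)$ is the diameter, in this norm, of $\{v(-\varphi),v(0),v(\varphi)\}$. For $q\ge14$ we obtain
$$\beta(M)\le\frac{2\sin\varphi}{\cos(\varphi/2)}=4\sin(\varphi/2)<1.$$
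For $q\le10$ we have $\beta(M)\ge2\sin\varphi>1$. For $q=12$ we have $\beta(M)=1$, since $v(30^\circ)-v(-30^\circ)=v(90^\circ)$ and the sides have length less than 1. Theorem 2.6 now gives the assertion about averages, and the bound on $\mathrm{dr}_M(n)$ for $q\ge14$.

Let $q=12$. As $\beta(M)<2$, there are no tripods. The set of triples $(x,y,z)$ of unit vectors is a finite union of polytopes on each of which the functions
$$g=\|y-z\|-1\qquad\text{and}\qquad h=s(x,y)+s(x,z)$$
are affine. We have $h\ge0$, and $g\le0$ wherever $h=0$. Choose $C>0$ such that $g\le Ch$ at the finitely many vertices of these polytopes. Then $g\le Ch$ everywhere.

After scaling by $r$, Claim A shows that either $r_3\le C_0\sigma$ or $r_4-3\sigma\le2C\sigma$. Thus $(S_4)$ holds, and Proposition 2.3 applies.

For $q=4$ and $q=6$ there are exact tripods, namely $v(0),v(90^\circ),v(180^\circ)$ and $v(0),v(120^\circ),v(240^\circ)$, respectively. So Proposition 2.4 applies.

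Finally, let $q\in\{8,10\}$. Put $u_1=v(180^\circ)$, $u_2=v(\varphi)$ and $u_3=v(-\varphi)$. For $j\ge3$, obtain $u_{j+1}$ by rotating $u_j$ clockwise through $180^\circ-2\varphi$.

The vertex $-u_1$ is adjacent to $u_2$ and $u_3$, and $-u_4=u_2$. For $j\ge3$, the vertex $-u_{j+2}$ equals $u_j$ if $q=8$ and is adjacent to $u_j$ if $q=10$. This gives (Z1).

Next, $\|u_2-u_3\|\ge2\sin\varphi>1$. For $j\ge3$, consider the side leaving $u_j$ counterclockwise. Its outer normal makes the obtuse angle $180^\circ-\frac32\varphi$ with $u_{j+1}$. Hence $\|u_j-tu_{j+1}\|>1$ for all $t>0$, which gives (Z2).

For every $n\ge4$, Lemma 2.8 now provides an instance with $\sigma=0$ and $r_{n-1}>0$. So every $(S_k)$ fails, and Theorem 2.5 completes the proof. □

## References

[1] J. Bang-Jensen, G. Gutin and A. Yeo, When the greedy algorithm fails. *Discrete Optimization* **1** (2004), 121–127.

[2] A. Barvinok, S.P. Fekete, D.S. Johnson, A. Tamir, G.J. Woeginger and R. Woodroofe, The geometric maximum traveling salesman problem. *J. ACM* **50** (2003), 641–664.

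[3] J. Brecklinghaus and S. Hougardy, The approximation ratio of the greedy algorithm for the metric traveling salesman problem. *Oper. Res. Lett.* **43** (2015), 259–261.

[4] G. Clarke and J.W. Wright, Scheduling of vehicles from a central depot to a number of delivery points. *Operations Research* **12** (1964), 568–581.

[5] A.M. Frieze, Worst-case analysis of algorithms for travelling salesman problems. *Operations Res. Verfahren* **32** (1979), 93–112.

[6] F. Glover and A.P. Punnen, The travelling salesman problem: new solvable cases and linkages with the development of approximation algorithms. *J. Oper. Res. Soc.* **48** (1997), 502–510.

[7] G. Gutin and A. Yeo, Anti-matroids. *Oper. Res. Lett.* **30** (2002), 97–99.

[8] G. Gutin and A. Yeo, The greedy algorithm for the Symmetric TSP. *Algorithmic Operations Research* **2** (2007), 33–36.

[9] G. Gutin, A. Yeo and A. Zverovich, Traveling salesman should not be greedy: domination analysis of greedy-type heuristics for the TSP. *Discrete Applied Mathematics* **117** (2002), 81–86.

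[10] D. Kühn, D. Osthus and V. Patel, A domination algorithm for $\{0,1\}$-instances of the travelling salesman problem. *Random Structures & Algorithms* **48** (2016), 427–453.

[11] A.P. Punnen, F. Margot and S.N. Kabadi, TSP heuristics: domination analysis and complexity. *Algorithmica* **35** (2003), 111–127.

[12] D.J. Rosenkrantz, R.E. Stearns and P.M. Lewis II, An analysis of several heuristics for the traveling salesman problem. *SIAM J. Comput.* **6** (1977), 563–581.
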